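\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ib}{\bar{I}}

\title{An elementary proof of the efficiency of low rank tomography\\
with few random bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum state of low rank has few parameters, and one hopes to estimate it
from few measurement settings. Acharya, Kypraios and Gu\c{t}\u{a} proved that
for rank $r$ states with equal non-zero eigenvalues, $O(r\log d)$ random bases
give almost the same asymptotic mean square error as all bases together. Their
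proof combines the matrix Chernoff bound, a calculation of the quantum Fisher
information, and integration over the unitary group. We give a short,
self-contained proof based on two observations. The Fisher information of a
basis has two diagonal blocks whose traces do not depend on the basis. This
determines its mean, and shows that one of the two inequalities in the theorem
is deterministic. The other inequality follows by expanding an exponential into
products of contractions and averaging the factors which occur only once.
\end{abstract}

\section{Introduction}

Quantum state tomography is the standard way of checking which state an
experiment has prepared. Its cost grows exponentially with the number of
subsystems, which makes it important to exploit prior information. Compressed
sensing \cite{CS} shows that a state of rank $r$ in dimension $d$ can be
recovered from far fewer than $d^2$ expectation values when $r$ is small.

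Acharya, Kypraios and Gu\c{t}\u{a} \cite{AKG} asked how much \emph{statistical
accuracy} is lost when few bases are measured. Their main theorem says that at a
normalised projection of rank $r$, the asymptotic mean square error (MSE) of
$O(r\log d)$ uniformly random bases is within a factor $1\pm\epsilon$ of that
obtained from all bases. The proof has three parts. The Fisher information of
one basis is bounded by the quantum Fisher information \cite{BC}, which is
computed from the symmetric logarithmic derivatives. The mean information is
adapted from \cite{BGK}, where it is calculated from moments of random
unitaries. Both are then inserted in the two-sided matrix Chernoff bound of
Ahlswede and Winter \cite{AW}, which rests on the Golden--Thompson inequality.

The extension to other spectra in \cite{AG} uses the same three ingredients, and
we know of no other proof for general rank. More is known for pure states. Lu
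and Sha \cite{LS} study the fluctuations for a single basis, while Li and Liu
\cite{LL} and Xiao, Yang and Zhu \cite{XYZ} obtain guarantees uniform in the
state with a number of bases independent of $d$.

In this paper we prove the theorem of \cite{AKG} using only Schur's lemma, the
exponential series, and the inequalities of Cauchy--Schwarz and Markov. There
are two simplifications.

First, \emph{two block traces of the Fisher information are not random}. By
symmetry they determine the mean information, so no integral has to be
evaluated. They also show that the MSE of the design is never below that of all
bases, so no upper tail bound for the information is needed. These identities
are a blockwise form of the trace identity of Gill and Massar \cite{GM}. For
pure states the mean goes back to Hayashi \cite{Hayashi}, and its derivation
from symmetry can be found in \cite{Gill}. Zhu \cite{Zhu} computed the
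information of the covariant measurement at noisy projections, and showed by
convexity that this measurement minimises the MSE averaged over a unitary orbit.

Second, \emph{the lower tail needs no Golden--Thompson inequality}. After
normalisation, the information of a basis is $\one-K$, where $K$ is a
contraction with scalar mean. In a product of such contractions, a factor which
occurs once can be replaced by this scalar, and all other factors can be bounded
by one. This crude estimate already gives the right exponent up to a constant.
The resulting inequality is a known case of the matrix Chernoff bound
\cite{AW,Tropp}, and the use of the trace of an exponential comes from
\cite{AW}. Singling out letters which occur once is an old device of the trace
method, used for instance by Alon and Roichman \cite{AR}. We have not seen it
used in the present way; other elementary approaches to matrix concentration go
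through exchangeable pairs \cite{MJCFT}, or symmetrisation and the matrix
Khintchine inequality \cite{TroppEl}.

Section \ref{sec.model} describes the model and section \ref{sec.bound} states
the result. The whole proof is in Appendix \ref{app.proof}. Appendix
\ref{app.const} is a supplement which improves the dependence on $\epsilon$.

\section{Low Rank Tomography with Random Bases}\label{sec.model}

Let $d\geq2$ and $1\leq r\leq d$. The unknown state has rank $r$, and the error
is evaluated at
\[
\rho_0=\mathrm{Diag}(1/r,\dots,1/r,0,\dots,0).
\]
With respect to $\mathbb{C}^d=\mathbb{C}^r\oplus\mathbb{C}^{d-r}$, the tangent
space $\cT$ to the rank $r$ states at $\rho_0$ consists of the matrices
\[
H=\begin{pmatrix}A&B^*\\ B&0\end{pmatrix},\qquad A=A^*,\quad \Tr A=0 .
\]
It is a real space of dimension $D=2rd-r^2-1$, with inner product
$\langle H,H'\rangle=\Tr(HH')$ and Frobenius norm
$\|H\|_2^2=\|A\|_2^2+2\|B\|_2^2$. Let $\Pi_1,\Pi_2$ be the orthogonal
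projections onto the subspaces $\cT_1=\{B=0\}$ and $\cT_2=\{A=0\}$, whose
dimensions are $r^2-1$ and $2r(d-r)$. For $r=1$ or $r=d$ one of these subspaces
is zero and can be ignored.

A setting is an orthonormal basis $\s=(e_1,\dots,e_d)$. Writing
$e_o=u_o\oplus v_o$, the outcome $o$ has probability $p_o=\|u_o\|^2/r$. Our
bases are uniformly (Haar) distributed, and we discard the null event that some
$p_o$ vanishes. The Fisher information of $\s$ is the positive operator $I_\s$
on $\cT$ given by
\begin{equation}\label{eq.fisher}
\langle H,I_\s H\rangle=\sum_{o=1}^d\frac{\langle e_o,He_o\rangle^2}{p_o}.
\end{equation}
For a design $\cS=\{\s_1,\dots,\s_k\}$ we put $I_\cS=\frac1k\sum_jI_{\s_j}$,
and we denote the mean over all bases by $\Ib=\E I_\s$.

When $N$ samples are shared equally among the settings, the asymptotic MSE of an
efficient estimator is $\Tr[I_\cS^{-1}G]/N$. Here $I_\cS$ is written as a matrix
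in local parameters $\theta$, and $G$ is the Gram matrix of the basis
$\partial\rho_\theta/\partial\theta_a$ of $\cT$. A change of parameters replaces
$I_\cS,G$ by $J^TI_\cS J,\,J^TGJ$, which leaves the trace unchanged, and the
same holds for $\Ib$. In the proofs we therefore use an orthonormal basis of
$\cT$, so that $G=\one$. The MSE is taken to be infinite if $I_\cS$ is singular,
and logarithms are natural.

\section{Concentration of the MSE}\label{sec.bound}

The following theorem gives the number of settings which suffices for a relative
error $\epsilon$ in the MSE.

\begin{theorem}\label{th.main}
Let $\cS$ consist of $k$ independent, uniformly distributed bases, and let
$\epsilon>0$ and $0<\delta<1$. If $k\geq C\,r\log(D/\delta)$ with
$C=8(1+1/\epsilon)^2$, then with probability at least $1-\delta$
\begin{equation}\label{eq.main}
\Tr[\Ib^{-1}G]\;\leq\;\Tr[I_\cS^{-1}G]\;\leq\;(1+\epsilon)\Tr[\Ib^{-1}G].
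\end{equation}
The left inequality holds almost surely for every $k$.
\end{theorem}

This contains the theorem of \cite{AKG}, which has a factor $1-\epsilon$ on the
left and takes $k=C(r+1)\log(2D/\delta)$. The constant is not specified in that
statement, but the proof in \cite{AKG} ends with $C=4\log2/\epsilon^2$, which is
of the same order as ours with a smaller prefactor. For small $\epsilon$, the
range considered in \cite{AKG}, the fixed block traces also recover this value
and improve its order.

\begin{proposition}\label{prop.const}
For $0<\epsilon\leq1/4$, the conclusion of Theorem \ref{th.main} holds whenever
$k\geq(8/\epsilon)\,r\log(2D/\delta)$.
\end{proposition}

In this range $8/\epsilon\leq2/\epsilon^2<4\log2/\epsilon^2$. For a pure state
of four ions with $\epsilon=0.05$ and $\delta=0.1$, the proposition asks for
$1024$ settings, compared with about $7100$ in \cite{AKG}.

\section{Conclusions}

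The robustness of the MSE at $\rho_0$ comes down to two properties of a single
basis: its block traces are fixed, and its information is at most $2r$ times the
mean. The upper bound on the MSE uses only the second property, and applies to
any distribution of bases with $\Ib>0$ and $I_\s\leq R\Ib$, with $R$ in place of
$2r$. We have not addressed the conjecture of \cite{AKG} on the mean information
of Pauli settings, or the removal of the factor $\log D$ for general rank.

\begin{thebibliography}{99}\small
\bibitem{CS} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert,
Quantum state tomography via compressed sensing, \emph{Phys. Rev. Lett.}
\textbf{105} (2010) 150401.
\bibitem{AKG} A. Acharya, T. Kypraios and M. Gu\c{t}\u{a}, Statistically
efficient tomography of low rank states with incomplete measurements,
arXiv:1510.03229.
\bibitem{BC} S. L. Braunstein and C. M. Caves, Statistical distance and the
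geometry of quantum states, \emph{Phys. Rev. Lett.} \textbf{72} (1994) 3439.
\bibitem{BGK} C. Butucea, M. Gu\c{t}\u{a} and T. Kypraios, Spectral
thresholding quantum tomography for low rank states, arXiv:1504.08295.
\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via
quantum channels, \emph{IEEE Trans. Inf. Theory} \textbf{48} (2002) 569.
\bibitem{AG} A. Acharya and M. Gu\c{t}\u{a}, Statistical analysis of low rank
tomography with compressive random measurements, arXiv:1609.03758.
\bibitem{LS} J. Lu and K. Sha, Quantum Fisher information matrix via its
classical counterpart from random measurements, arXiv:2509.08196.
\bibitem{LL} W. Li and J. Liu, The exact information cost of randomized
measurements in quantum metrology, arXiv:2611.00599.
\bibitem{XYZ} B. Xiao, Z. Yang and H. Zhu, Near-optimal multiparameter
pure-state metrology with a constant number of bases, arXiv:2611.17281.
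\bibitem{GM} R. D. Gill and S. Massar, State estimation for large ensembles,
\emph{Phys. Rev. A} \textbf{61} (2000) 042312.
\bibitem{Hayashi} M. Hayashi, Asymptotic estimation theory for a
finite-dimensional pure state model, \emph{J. Phys. A} \textbf{31} (1998) 4633.
\bibitem{Gill} R. D. Gill, Conciliation of Bayes and pointwise quantum state
estimation, arXiv:math/0512443.
\bibitem{Zhu} H. Zhu, Quantum state estimation with informationally
overcomplete measurements, arXiv:1404.3453.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random
matrices, arXiv:1004.4389.
\bibitem{AR} N. Alon and Y. Roichman, Random Cayley graphs and expanders,
\emph{Random Struct. Algorithms} \textbf{5} (1994) 271.
\bibitem{MJCFT} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp,
Matrix concentration inequalities via the method of exchangeable pairs,
\emph{Ann. Probab.} \textbf{42} (2014) 906.
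\bibitem{TroppEl} J. A. Tropp, The expected norm of a sum of independent random
matrices: an elementary approach, arXiv:1506.04711.
\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of
martingales in Banach spaces, \emph{Ann. Probab.} \textbf{22} (1994) 1679.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th.main}}\label{app.proof}

We begin with the lower tail bound, and then check its hypotheses for the Fisher
information.

\begin{lemma}\label{lem.tail}
Let $X_1,\dots,X_k$ be independent random symmetric $D\times D$ matrices with
$0\leq X_j\leq\one$ and $\E X_j=\mu\one$. Then for $0<\eta<1$
\[
\Prob\Big\{\lambda_{\min}\Big(\sum_jX_j\Big)\leq(1-\eta)k\mu\Big\}
\leq D\,e^{-k\mu\eta^2/4}.
\]
\end{lemma}

\begin{proof}
Put $K_j=\one-X_j$, and consider a product $K_{j_1}\cdots K_{j_m}$ in which
$K_j$ occurs $n_j$ times. If $n_j=1$, then $K_j$ is independent of all the other
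factors, so in the expectation it can be replaced by the scalar $1-\mu\geq0$.
What remains is a product of contractions, whose trace is at most $D$. Hence
\[
\E\Tr[K_{j_1}\cdots K_{j_m}]\leq D\prod_{j=1}^kc_{n_j},
\qquad c_1=1-\mu,\quad c_n=1\ \text{ for } n\neq1 .
\]
There are $m!/(n_1!\cdots n_k!)$ products with given multiplicities. Summing the
exponential series, which converges uniformly, we get for $t>0$
\[
\E\Tr e^{-t\sum_jX_j}=e^{-tk}\,\E\Tr e^{t\sum_jK_j}
\leq D\Big(e^{-t}\sum_{n\geq0}\frac{c_nt^n}{n!}\Big)^k
=D(1-\mu te^{-t})^k\leq D\,e^{-k\mu t(1-t)} .
\]
On the event in the statement, $\Tr e^{-t\sum_jX_j}\geq e^{-k\mu t(1-\eta)}$. By
Markov's inequality its probability is at most $De^{-k\mu t(\eta-t)}$, and we
take $t=\eta/2$.
\end{proof}

\noindent\textit{\textbf{The information of one basis.}}
Let $L$ be the $r\times d$ matrix $(A\ \ 2B^*)$, so that
$\langle e_o,He_o\rangle=\mathrm{Re}\langle u_o,Le_o\rangle$. Applying
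Cauchy--Schwarz to each term of \eqref{eq.fisher}, as in \cite{BC}, gives
\[
\langle H,I_\s H\rangle\leq r\sum_o\|Le_o\|^2=r\|A\|_2^2+4r\|B\|_2^2 ,
\]
that is,
\begin{equation}\label{eq.upper}
I_\s\leq r\,\Pi_1+2r\,\Pi_2 .
\end{equation}
Let $g_o$ be the orthogonal projection of $e_oe_o^*$ onto $\cT$. Then
$\langle e_o,He_o\rangle=\langle g_o,H\rangle$, and so
$\Tr[\Pi_iI_\s]=\sum_o\|\Pi_ig_o\|_2^2/p_o$. The blocks of $g_o$ are
$A=u_ou_o^*-\|u_o\|^2\one/r$ and $B=v_ou_o^*$, hence
$\|\Pi_1g_o\|_2^2=(1-1/r)\|u_o\|^4$ and $\|\Pi_2g_o\|_2^2=2\|u_o\|^2\|v_o\|^2$.
Since the basis is orthonormal,
\begin{equation}\label{eq.traces}
\Tr[\Pi_1I_\s]=(r-1)\sum_o\|u_o\|^2=r(r-1),\qquad
\Tr[\Pi_2I_\s]=2r\sum_o\|v_o\|^2=2r(d-r).
\end{equation}

\medskip
\noindent\textit{\textbf{The mean information.}}
A block diagonal unitary $V\oplus W$ preserves $\rho_0$ and the distribution of
$\s$. Therefore $\Ib$ commutes with its action $(A,B)\mapsto(VAV^*,WBV^*)$ on
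$\cT$. The choice $V=\one$, $W=-\one$ shows that $\Ib$ preserves $\cT_1$ and
$\cT_2$. Both are irreducible: $\cT_1$ is the adjoint representation of $SU(r)$,
and an invariant subspace of $\cT_2$ is closed under multiplying $B$ on either
side by any square matrix, since these are real linear combinations of
unitaries. The eigenspaces of $\Ib$ are invariant, so $\Ib$ is a scalar on each
$\cT_i$. Dividing the traces \eqref{eq.traces} by the dimensions $r^2-1$ and
$2r(d-r)$, and comparing with \eqref{eq.upper}, we find
\begin{equation}\label{eq.mean}
\Ib=\frac{r}{r+1}\,\Pi_1+\Pi_2,\qquad I_\s\leq2r\,\Ib .
\end{equation}

\medskip
\noindent\textit{\textbf{Combining the two.}}
Let $M=\Ib^{-1/2}I_\cS\Ib^{-1/2}$, so that
$\Tr I_\cS^{-1}=\Tr[\Ib^{-1}M^{-1}]$ when $I_\cS$ is invertible. As $\Ib^{-2}$
is a linear combination of $\Pi_1$ and $\Pi_2$, equation \eqref{eq.traces} shows
that $\Tr[\Ib^{-2}I_\cS]$ is not random. It thus equals its mean:
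\begin{equation}\label{eq.fixed}
\Tr[\Ib^{-1}M]=\Tr[\Ib^{-2}I_\cS]=\Tr\Ib^{-1}.
\end{equation}
Together with $M^{-1}\geq2\cdot\one-M$, this gives
$\Tr I_\cS^{-1}\geq\Tr\Ib^{-1}$, the left inequality in \eqref{eq.main}.

By \eqref{eq.mean}, Lemma \ref{lem.tail} applies to
$X_j=\frac1{2r}\Ib^{-1/2}I_{\s_j}\Ib^{-1/2}$ with $\mu=1/(2r)$, and yields
\begin{equation}\label{eq.tail}
\Prob\{\lambda_{\min}(M)\leq1-\eta\}\leq D\,e^{-k\eta^2/(8r)} .
\end{equation}
For $\eta=\epsilon/(1+\epsilon)$ the right side is at most $\delta$, by the
assumption on $k$. Outside this event $M^{-1}\leq(1+\epsilon)\one$, which gives
the right inequality in \eqref{eq.main}. \qed

\section{Proof of Proposition \ref{prop.const}}\label{app.const}

We use Hoeffding's inequality for vectors \cite{Pinelis}: if $Z_1,\dots,Z_k$ are
independent centred random vectors in a Euclidean space with $|Z_j|\leq b$, then
for $a>0$
\begin{equation}\label{eq.hoeffding}
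\Prob\Big\{\Big|\frac1k\sum_jZ_j\Big|\geq a\Big\}\leq2e^{-ka^2/(2b^2)} .
\end{equation}
For completeness we recall why this holds. For fixed $x$, the variable
$|x+Z_j|^2$ is at most $|x|^2+b^2+2\langle x,Z_j\rangle$, which lies between
$(|x|-b)^2$ and $(|x|+b)^2$ and has their midpoint as its mean. Since
$y\mapsto\cosh(t\sqrt y)$ is increasing and convex,
$\E\cosh(t|x+Z_j|)\leq\cosh(t|x|)\cosh(tb)$. Iterating gives
$\E\cosh(t|\sum_jZ_j|)\leq e^{kt^2b^2/2}$, and Markov's inequality with
$t=a/b^2$ gives \eqref{eq.hoeffding}.

On symmetric operators on $\cT$, define $\omega(Z)=\Tr[\Ib^{-1}Z]/\Tr\Ib^{-1}$
and the Euclidean norm $|Z|=\omega(Z^2)^{1/2}$. By \eqref{eq.fixed} we have
$\omega(M)=1$. Since $1/y=2-y+(y-1)^2/y$, whenever $M\geq\frac12\one$ we get
\[
\frac{\Tr I_\cS^{-1}}{\Tr\Ib^{-1}}=\omega(M^{-1})
=1+\omega\big((M-\one)^2M^{-1}\big)\leq1+2|M-\one|^2 .
\]
Now $M$ is the average of the matrices $Y_j=2rX_j$, which satisfy $\E Y_j=\one$,
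$Y_j^2\leq2rY_j$, and $\omega(Y_j)=1$ by \eqref{eq.fixed} for a single basis.
Hence $|Y_j-\one|^2=\omega(Y_j^2)-1\leq2r$. We apply \eqref{eq.tail} with
$\eta=1/2$, and \eqref{eq.hoeffding} with $Z_j=Y_j-\one$, $a^2=\epsilon/2$ and
$b^2=2r$. The ratio above then exceeds $1+\epsilon$ with probability at most
\[
D\,e^{-k/(32r)}+2e^{-k\epsilon/(8r)}\leq2D\,e^{-k\epsilon/(8r)}\leq\delta,
\]
where we used $\epsilon\leq1/4$ and $D\geq2$. \qed

\end{document}
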